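# Gossip-Based Rumor Spreading in $O(D+n^{0.497})$ Rounds Using Small Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip model, each node may call a single neighbor per round. Dufoulon, Moses Jr. and Pandurangan [PODC 2026] showed that gossip with polylogarithmic-size messages can spread a rumor in $\tilde O(D+\sqrt n)$ rounds on any connected $n$-node graph of diameter $D$. They conjectured that this bound is tight up to logarithmic factors.

We improve both of its terms under the same assumptions: nodes start together, work in synchronous rounds, and know their neighbors' IDs and a constant-factor upper bound on $n$. The following results hold with high probability.

1. A randomized gossip algorithm with $O(\log n)$-bit messages spreads an $O(\log n)$-bit rumor in $O(D+n^{0.497})$ rounds. This refutes the conjecture, and it is optimal up to a constant factor on every graph with $D\ge n^{0.497}$.
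2. In the CONGEST model, for every constant $0<\kappa\le 78/157$, broadcast takes $5D+\tilde O(n^{1-79\kappa/78})$ rounds and $\tilde O(n^{1+\kappa})$ messages.

The main tool is an algebraic construction of short keys. With these keys, a graph sketch can single out edges according to the labels of both endpoints, although no node is told the labels of all its neighbors.

## 1 Introduction

In *rumor spreading*, one node of a connected graph $G=(V,E)$ holds a message that must reach every other node. We write $n=|V|$, denote the diameter by $D$, and use $\tilde O$ to suppress factors polylogarithmic in $n$. A *gossip* algorithm lets each node call only one neighbor per round, so a round costs $O(n)$ messages however dense the graph is.

Calling uniformly random neighbors is fast when the conductance is high [12], but it is slow across bottlenecks. Censor-Hillel, Haeupler, Kelner and Maymounkov [6] showed that better choices give $O(D+\operatorname{polylog} n)$ rounds on every graph. Haeupler [14] gave a deterministic algorithm that is almost as fast. Both algorithms may put a linear number of IDs in one message.

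With small messages, Ghaffari and Kuhn [11] obtained $\tilde O(\sqrt{nD})$ rounds. Dufoulon, Moses Jr. and Pandurangan [10] improved this to $O((D+\sqrt n)\log^2 n)$ and conjectured a lower bound of $\tilde\Omega(D+\sqrt n)$. This leads to the following question.

> Can gossip with small messages have an additive term polynomially below $\sqrt n$, while paying only a constant factor on the diameter?

We show that it can.

### 1.1 Model

We use the GOSSIP-CONGEST model of [10]. Nodes have distinct positive IDs from a known range of polynomial size. Each node knows its own ID and those of its neighbors (the $KT1$ assumption). All nodes know a common constant-factor upper bound on $n$, which we also write as $n$. They do not know $D$, and their random bits are private.

All nodes start together and work in synchronous rounds. In a round, each node may call one neighbor, and the two exchange one message in each direction. A node answers all of its callers and, as in [10], may give them different answers. A message is one *word* of $O(\log n)$ bits, and the rumor fits in a word.

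"With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. We assume throughout that $n$ is sufficiently large.

### 1.2 Our Contributions

**A faster gossip algorithm as a function of diameter (see Sections 3–5).** Our main result improves Theorem 1.2 of [10]. Table 1 compares it with earlier bounds.

**Theorem 1.1.** *Rumor spreading can be solved in GOSSIP-CONGEST, with $O(\log n)$-bit messages, in $O(D+n^{0.497})$ rounds w.h.p. More precisely, w.h.p. a rumor from $s$ reaches every node $v$ within $O(\operatorname{dist}_G(s,v))+\tilde O(n^{78/157})$ rounds.*

Every algorithm needs at least $D/2$ rounds. The theorem is therefore optimal up to a constant factor when $D\ge n^{0.497}$. For all $D\le n^{1/2-\Omega(1)}$, it is polynomially below the conjectured lower bound. The gain in the exponent is small, and we do not claim that $0.497$ is best possible.

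**Table 1.** Gossip algorithms whose run time depends on the diameter.

| Result | Rounds | Message size (bits) |
|---|---|---|
| Censor-Hillel et al. [6] | $O(D+\operatorname{polylog} n)$ | $\tilde O(n)$ |
| Haeupler [14] | $O(D\log n+\log^2 n)$ | $\tilde O(n)$ |
| Ghaffari and Kuhn [11] | $\tilde O(\sqrt{nD})$ | $\tilde O(1)$ |
| Dufoulon et al. [10] | $O((D+\sqrt n)\log^2 n)$ | $\tilde O(1)$ |
| Theorem 1.1 | $O(D+n^{0.497})$ | $O(\log n)$ |

**Applications (see Section 6).** The bound extends to other global problems.

**Corollary 1.2.** *In GOSSIP-CONGEST, w.h.p. $O(D+n^{0.497})$ rounds suffice to elect a leader, to build a spanning tree, and to compute the exact minimum, maximum or sum of $O(\log n)$-bit inputs.*

The construction also gives a time–message trade-off in CONGEST, where a node may send a word to all of its neighbors in one round.

**Corollary 1.3.** *Fix $0<\kappa\le 78/157$. In CONGEST, with the common start and initial knowledge of Section 1.1, broadcast takes $5D+\tilde O(n^{1-79\kappa/78})$ rounds and $\tilde O(n^{1+\kappa})$ messages w.h.p.*

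### 1.3 Technical Overview

**The obstacle.** Suppose each node can afford about $T$ calls. Nodes of degree at most $T$ can use all their edges, and the other nodes can be grouped into $\tilde O(n/T)$ stars. Joining the stars by an arbitrary spanning forest adds $\tilde O(n/T)$ to distances, which leads to the choice $T=\sqrt n$.

To see what a better algorithm must do, consider a chain of stars with many edges between consecutive stars, and a few *hidden* edges that skip ahead. Random sampling misses the hidden edges. An ordinary sketch of a cut almost always returns one of the many short edges. Yet the hidden edges may determine the diameter.

**Short keys.** Label each node by its star. We give each node $u$ a key from which it computes a value $\phi_u(v)$ for each neighbor $v$. The values $\phi_u(v)$ and $\phi_v(u)$ differ exactly when $uv$ is hidden. A sketch of these differences then sees only hidden edges.

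The table of all labels would be a valid key, but it is too long. Section 3 shows that keys of size $\tilde O(T)$ suffice for $TR^2$ nodes, where $R=T^{1/78}$.

**Using the keys in a network.** We partition the stars into regions of radius $\tilde O(R)$. There are few regions with more than about $TR^2$ nodes, so joining these by a forest adds only $\tilde O(n/(TR))$ to distances. In the smaller regions we use keys. This raises two problems.

- Nodes must agree on which edges the region handles. We cut different edges at different distances from the boundary, which spreads the necessary calls over $R$ layers.
- Star centers must learn more labels than a single edge can carry. We set aside a few nodes, so that every remaining edge lies within a group of stars connected by large matchings.

Balancing $T$ against $n/(TR)$ gives $T=n^{78/157}$.

**Constant speed.** To avoid logarithmic factors on $D$, we cluster the resulting subgraph using random shifts with a polynomial tail. The expected delay per hop is then constant.

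### 1.4 Related Work and Comparison

King, Kutten and Thorup [20] used sketching, in the spirit of [1], to save messages in $KT1$ networks. Splitting nodes by degree, forming stars and merging trees are the ingredients of [10, 11, 13], and we reuse them. In CONGEST, they give broadcast in $\tilde O(D+n^{1-\kappa})$ rounds with $\tilde O(n^{1+\kappa})$ messages [11, 13].

The closest later work is by Izumi, Kitamura and Masuzawa [18]. For $0\le\lambda\le\kappa\le 1/2$, they solve broadcast in CONGEST with $\tilde O(n^{1+\kappa})$ messages in
$$\tilde O\big(n^{\lambda}D+n^{1-\kappa-\lambda}+n^{1-2\kappa+\lambda}+n^{\kappa}\big)$$
rounds. Section 4 shares their outline: sample edges between clusters, decompose the sampled graph, recover the missed edges leaving small parts, and merge the other parts. Lemma 4.1 is a version of their union bound for missed edges; see also [17].

Their algorithm does not restrict nodes to one call per round. It also does not look for missed edges between interior nodes of the same part, and the radius $n^\lambda$ of the parts multiplies $D$. Our keys remove this factor. In CONGEST, their bound is better than Corollary 1.3 for small $D$, while ours is better for $D$ around $n^{1-79\kappa/78}$.

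Lemma 3.1 combines three older ideas. Assigning each monomial according to its lower-degree side is due to Babai, Gál, Kimmel and Lokam [4], and also underlies the Croot–Lev–Pach lemma [7]. Replacing a typical pair of points by closer pairs is inspired by the induced matchings of Alon, Moitra and Sudakov [3]. Expanding a tensor power and sorting its terms by weight is familiar from matrix rigidity [2].

Random-shift clustering is due to Miller, Peng and Xu [21]. It was used to speed up radio broadcast in [8, 15], with exponential shifts at many scales. We use a single heavy-tailed distribution instead.

## 2 Preliminaries

We use three standard tail bounds. The second is Hoeffding's inequality [16]. The first and third follow from Markov's inequality applied to $e^{X/b}$ and to $X(X-1)\cdots(X-k+1)$.

**Lemma 2.1.** *Let $X=\sum_a X_a$ have mean $\mu$, and let $x\ge0$.*

1. *If the $X_a\in[0,b]$ are independent, then $\Pr[X\ge 2\mu+bx]\le e^{-x}$.*
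2. *If the $X_a\in[0,b_a]$ are independent, then $\Pr[X\le\mu-x]\le\exp(-2x^2/\sum_a b_a^2)$.*
3. *If the $X_a\in\{0,1\}$ are $k$-wise independent, then $\Pr[X\ge2\mu+k]\le2^{-k}$.*

We also use $k$-wise independent uniform hash functions on words. When the size of the range is a power of two and polynomial in $n$, such a function is described by $O(k\log n)$ random bits.

### 2.1 Communication Primitives

A subgraph has *load* $\Delta$ if each of its edges is *owned* by at least one endpoint, each node knows the edges it owns, and no node owns more than $\Delta$ edges. Owners can call along their edges in turn. Thus one CONGEST round on the subgraph costs $O(\Delta)$ gossip rounds [10, Section 4.1].

In particular, a rooted forest has load 1. Broadcasting or aggregating a word in its trees takes time proportional to their depth.

### 2.2 Graph Sketches

**Lemma 2.2** ([19]; see also [1]). *For integer vectors whose dimension and entries are polynomially bounded in $n$, there is a random linear map with a seed and an output of $\operatorname{polylog} n$ bits that has the following property. From the image of any fixed vector, one can w.h.p. find a nonzero coordinate or correctly report that there is none.*

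Let a rooted tree span a set $U\subseteq V$. Suppose each $u\in U$ holds a word $\phi_u(v)$ for each neighbor $v$, and put $\phi_v\equiv0$ for $v\notin U$. Call an edge $uv$ a *conflict* if $\phi_u(v)\ne\phi_v(u)$.

**Proposition 2.3.** *If the tree has depth at most a known bound $h\ge1$, then w.h.p. all nodes of $U$ can learn a conflict, or learn that none exists, in $\tilde O(h)$ rounds. If there are at most $k\ge1$ conflicts, all of them can be listed in $\tilde O(kh)$ rounds. Node-disjoint trees can do this in parallel.*

*Proof.* Index coordinates by pairs of IDs $u<v$. Consider the vector with entry $\phi_u(v)-\phi_v(u)$ at each edge $uv$, and $0$ elsewhere. It is a sum of vectors, one known to each node of $U$. The root broadcasts a fresh seed, the sketches are summed up the tree, and the root announces the outcome.

To list all conflicts, repeat this procedure. After each repetition, the endpoints in $U$ reset their values on the reported edge to $0$. ∎

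### 2.3 Clustering by Random Shifts

Give every vertex $u$ of a graph an integer *shift* $\delta_u\ge\delta_0$. The *score* of $u$ at $v$ is $\delta_u-\operatorname{dist}(u,v)$. Vertex $v$ joins the cluster of the vertex $c(v)$ with the highest score, with ties going to the larger ID. Let $\rho(v)=\operatorname{dist}(c(v),v)$. The next lemma records the deterministic part of the argument in [21].

**Lemma 2.4.**

1. *Every vertex on a shortest path from $v$ to $c(v)$ joins $c(v)$. Moreover, $\rho(v)+\delta_0\le\delta_{c(v)}$.*
2. *Fix $u,v$ in the same component, and fix all shifts except $\delta_u$. There is an integer $x\ge\delta_0+\operatorname{dist}(u,v)$ such that $c(v)=u$ exactly when $\delta_u\ge x$. If $\delta_u\ge x+2k$, then all vertices within distance $k$ of $v$ join $u$.*

*Proof.* Moving $k$ steps from $v$ changes every score by at most $k$. Moving $k$ steps toward $c(v)$ raises the score of $c(v)$ by exactly $k$. Also, the score of $v$ at itself is at least $\delta_0$. These facts give the first item. For the second, let $x\ge\delta_0$ be the least value of $\delta_u$ for which $c(v)=u$, and use the same facts. ∎

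If all shifts lie in $[0,r]$, the clusters and their shortest-path trees are computed in $O(r)$ CONGEST rounds. Each vertex repeatedly forwards its best (score, ID) pair, with the score reduced by one.

## 3 Short Keys for Labeled Edges

Throughout Sections 3 and 4, fix a constant $0<\kappa\le1/2$. Let $R$ be the power of two in $[n^{\kappa/78},2n^{\kappa/78})$, and set
$$T=R^{78}=\Theta(n^\kappa),\qquad S=TR^2 .$$

### 3.1 Splitting a Matrix

Let $t$ be even. We identify subsets of $[t]$ with vectors in $\{0,1\}^t$, and write $d(i,j)$ for Hamming distance. Let $\Omega$ be the family of subsets of size $t/2$, and put $q=2^{38t/39}$.

**Lemma 3.1.** *There are sets $B_i\subseteq\Omega$ of size at most $2q$, one for each $i\in\Omega$, with the following property. For every matrix $Z:\Omega\times\Omega\to\mathbb F_2$, one can compute row hints $\alpha_i$ and column hints $\beta_j$, of at most $2q$ bits each, such that*
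$$Z(i,j)=f(i,j)+g(i,j)\qquad\text{for all } i,j\in\Omega.$$
*Here $f(i,j)$ is computed from $i$, $j$, $\alpha_i$ and the columns of $Z$ indexed by $B_i$. The bit $g(i,j)$ is computed from $i$, $j$ and $\beta_j$. The two decoding rules do not depend on $Z$.*

*Proof.* It suffices to handle pairs with $d(i,j)\le t/2$, using sets and hints of size at most $q$. For the other pairs, apply the same construction to the matrix $(i,j)\mapsto Z(i,[t]\setminus j)$. Extend $Z$ by zeros to $\{0,1\}^t\times\{0,1\}^t$.

*One coordinate.* On functions $y:\{0,1\}^2\to\mathbb F_2$, define linear operators $P$ and $Q$ by
$$(Py)(a,b)=\begin{cases}y(0,a)+y(1,a)&\text{if }a\ne b,\\ 0&\text{if }a=b,\end{cases}\qquad Q=I+P .$$
They have three properties.

- (a) If $(Py)(a,b)$ depends on $y(a',b')$, then $b\ne a$ and $b'=a$.
- (b) If $(Qy)(a,b)$ depends on $y(a',b')$, then $b'\in\{a,b\}$.
- (c) $Qy$ is a linear combination of the functions $1$, $a$ and $b$.

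The first two are immediate. For (c), the four values of $Py$ have the same sum as the four values of $y$. Hence the values of $Qy$ sum to zero. This sum is the coefficient of $ab$ in the multilinear polynomial for $Qy$.

*All coordinates.* For $A\subseteq[t]$, let $L_A$ be the tensor product that applies $P$ to the coordinate pair $(i_k,j_k)$ for $k\in A$, and applies $Q$ for $k\notin A$. Since $P+Q=I$, we have $\sum_A L_A=I$. So $Z=Z_1+Z_2$, where
$$Z_1=\sum_{|A|\ge t/10}L_AZ,\qquad Z_2=\sum_{|A|<t/10}L_AZ .$$

*The matrix $Z_1$.* Suppose $(L_AZ)(i,j)$ depends on $Z(i',j')$. By (a) and (b), $j'$ agrees with $i$ wherever $j$ does. By (a), on all of $A$ the vector $j$ disagrees with $i$ while $j'$ agrees with it. Thus $d(i,j')\le d(i,j)-|A|$.

For $d(i,j)\le t/2$, the entry $Z_1(i,j)$ therefore depends only on the columns in
$$B_i=\{j'\in\Omega: d(i,j')\le0.4t\}.$$
Lemma 2.1(2) gives $|B_i|\le2^te^{-0.02t}$.

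*The matrix $Z_2$.* By (c), $L_AZ$ is a combination of monomials $\prod_{k\in\xi}i_k\prod_{k\in\eta}j_k$ with $\xi\cap\eta\subseteq A$. Hence
$$Z_2(i,j)=\sum_{\xi\subseteq i,\ \eta\subseteq j}c_{\xi,\eta},$$
where $c_{\xi,\eta}=0$ unless $|\xi\cap\eta|<t/10$. Define
$$\alpha_i(\eta)=\sum_{\xi\subseteq i,\ |\xi|\ge|\eta|}c_{\xi,\eta},\qquad \beta_j(\xi)=\sum_{\eta\subseteq j,\ |\eta|>|\xi|}c_{\xi,\eta}.$$
Then $Z=f+g$ for
$$f(i,j)=Z_1(i,j)+\sum_{\eta\subseteq j}\alpha_i(\eta),\qquad g(i,j)=\sum_{\xi\subseteq i}\beta_j(\xi).$$

*Size of the hints.* Let $i\in\Omega$ and $\alpha_i(\eta)\ne0$. Then some $\xi\subseteq i$ satisfies $|\eta|\le|\xi|\le|i\setminus\eta|+t/10$. Since $|i|=t/2$, this gives
$$|\eta|+|\eta\cap i|\le0.6t. \tag{1}$$
For a uniformly random $\eta\subseteq[t]$, the left side of (1) has mean $0.75t$. It is a sum of $t$ independent terms, half of them in $[0,2]$ and half in $[0,1]$. By Lemma 2.1(2), the number of sets $\eta$ satisfying (1) is at most
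$$2^t\exp\!\left(-\frac{2(0.15t)^2}{2.5t}\right)=2^te^{-0.018t}.$$
The row hint lists $\alpha_i(\eta)$ for just these sets, which depend only on $i$. The argument for $\beta_j$ is symmetric. Finally, $(\ln2)/39<0.018$, so all three sizes are at most $q$. ∎

### 3.2 From Matrices to Keys

Let $U$ be a set of at most $S$ IDs. Give each $u\in U$ a one-word label $\chi(u)$, and let $z$ be a symmetric $\{0,1\}$-valued function on pairs of labels.

**Lemma 3.2.** *From $U$, $\chi$, $z$ and a random seed $\sigma$ of $O(\log^2n)$ bits, one can deterministically compute a key $K_u$ of $\tilde O(T)$ bits for each $u\in U$. From $z$, $\sigma$, $u$, $K_u$ and an ID $v$ alone, one can compute a word $\phi_u(v)$. W.h.p., all distinct $u,v\in U$ satisfy*
$$\phi_u(v)\ne\phi_v(u)\iff z(\chi(u),\chi(v))=1 .$$

*Proof.* Take $t=\log_2T$, which is even. Then $q=T/R^2$ and $T/(t+1)\le|\Omega|\le T$. Let $p=\lceil4S/|\Omega|\rceil=O(R^2\log n)$. Call the elements of $[p]\times\Omega$ *slots*, and call each set $\{a\}\times\Omega$ a *block*.

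Hash the IDs pairwise independently to $4S$ fixed slots. A slot gets the label $\chi(u)$ if $u$ is the only element of $U$ hashed to it. Otherwise it gets a new label $\bot$, and we set $z$ to $0$ whenever an argument is $\bot$. For blocks $a,b$, let $Z_{ab}(i,j)$ be the value of $z$ on the labels of slots $(a,i)$ and $(b,j)$. Apply Lemma 3.1 to each matrix $Z_{ab}$.

The key of a node hashed to $(a,i)$ contains all labels of block $a$. For each block $b$, it also contains:

- the labels of the slots in $\{b\}\times B_i$;
- the hint for row $i$ of $Z_{ab}$;
- the hint for column $i$ of $Z_{ba}$.

This takes $O(T+pq)=O(T\log n)$ words.

Let $u<v$ be hashed to $(a,i)$ and $(b,j)$. The labels in $K_u$ determine the columns of $Z_{ab}$ indexed by $B_i$. So $u$ can compute $f(i,j)$ for this matrix, and $v$ can compute $g(i,j)$. Their two bits differ exactly when $Z_{ab}(i,j)=1$.

If $z(\chi(u),\chi(v))=0$, the bits always agree. Otherwise they differ unless $u$ or $v$ shares its slot, which has probability at most $2S/(4S)=1/2$. Repeat the construction with $\Theta(\log n)$ independent hash functions, concatenate the keys and the output bits, and take a union bound over all pairs. ∎

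## 4 Computing Sparse Subgraphs

We now compute a subgraph $G'$ of load $O(T)$ that preserves distances up to a factor of 5 and an additive term $\tilde O(n/(TR))$. A node *buys* an incident edge by adding it to $G'$ and becoming its owner. It tells the other endpoint with one call at the end of the current step.

Every step has a time budget that depends only on $n$, as given in the analysis. All nodes therefore stay synchronized.

### 4.1 Algorithm

The algorithm has one sampling phase, then $\Theta(\log n)$ independent region phases, and finally one tree-merging phase.

**Sampling Phase.** A node is *light* if its degree is at most $T$, and *heavy* otherwise. An edge is heavy if both endpoints are. Light nodes buy all their edges, so every node learns which of its edges are heavy.

Each node becomes a *center* with probability $\Theta(\log n/T)$. Every heavy node that is not a center calls $T$ distinct neighbors, joins a center among them, and buys the edge to it. A center and the nodes that joined it form a *star*, identified by the center's ID. The *weight* of a star $C$ is $|C|+T$. A family of stars of total weight at most $S$ thus has at most $S$ nodes and fewer than $R^2$ stars.

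Next, each node $u$ with $d_u\ge1$ heavy edges samples each of them independently with probability $p_u=\min\{1,T/d_u\}$. It calls along the sampled edges and learns which stars they reach. It buys one sampled edge into each other star reached, stopping after $R^2$ stars.

Let $H$ consist of the star edges and these bought sampled edges. Its load is $R^2+1$. Let $\mathcal H$ be the graph on stars obtained by contracting each star in $H$. A heavy edge is *visible* if the stars of its endpoints are equal or adjacent in $\mathcal H$. Otherwise it is *hidden*.

**Region Phases.** Each phase has four steps.

*Step 1: Forming regions.* Cluster $\mathcal H$ as in Section 2.3, using independent shifts with $\Pr[\delta\ge x]=2^{-x/R}$ for integers $x\ge0$. Call the clusters *regions*. Each region builds a breadth-first tree of its nodes in $H$, rooted at the center of the star that its stars joined. It then computes its total weight.

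A region is *small* if its weight is at most $S$, and *large* otherwise. All small regions $W$ run the remaining steps in parallel.

*Step 2: Cutting.* The *level* of a star of $W$ is its distance in $\mathcal H$ from the stars outside $W$, capped at $2R+2$. A node $u$ inherits the level $\ell(u)$ of its star. For the purposes of $W$, all nodes outside $W$ have level $0$. The nodes of level $2R+2$ form the *core* of $W$.

The root counts the nodes on each level. It selects $R$ *thresholds* $k\in\{2,\dots,2R+1\}$ such that levels $k-1$, $k$ and $k+1$ together contain at most $3S/R$ nodes. This is possible because these $2R$ counts sum to at most $3S$. It then broadcasts a $\Theta(\log n)$-wise independent hash function $\theta$ from unordered pairs of IDs to thresholds.

Each $u\in W$ calls along every heavy edge $uv$ with $\theta(uv)=\ell(u)$. The endpoints exchange their regions and levels. Then each $u\in W$ decides which of its heavy edges $uv$ to *mark*:

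- If a node of $W$ made such a call along $uv$, then $u$ marks it when $\min\{\ell(u),\ell(v)\}\ge\theta(uv)$.
- Otherwise, $u$ marks it when $\ell(u)>\theta(uv)$.

Using Proposition 2.3, with the marks as $\{0,1\}$ values, the region lists the edges marked by exactly one endpoint. That endpoint buys the edge. Let $E_W$ be the set of edges marked by both endpoints in $W$. Each node now knows its edges in $E_W$.

*Step 3: Forming teams.* The region grows a matching $M\subseteq E_W$, initially empty. All its nodes know $M$ and the stars of the matched nodes. Two stars are *linked* if $R^4$ edges of $M$ join them. A *team* is a connected component of stars under links.

While some edge of $E_W$ joins two unmatched nodes in different teams, the region finds one such edge, adds it to $M$, and announces the stars of its endpoints. To find the edge, it uses Proposition 2.3. If $uv\in E_W$ and both endpoints are unmatched, $\phi_u(v)$ is the least star ID in the team of $u$. Otherwise it is $0$.

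When no such edge is left, every node buys its edges of $E_W$ that lead to matched nodes. Let $E'_W$ be the set of edges of $E_W$ with both endpoints unmatched. Each of these lies within one team.

*Step 4: Using keys.* The root collects the subgraph of $\mathcal H$ induced by $W$ and broadcasts it with a fresh seed $\sigma$. Through the links, each center learns all nodes of its team and their stars.

The center applies Lemma 3.2 to the nodes of its team. The label of a node is its star, and $z(C,C')=1$ exactly when $C$ and $C'$ are distinct and nonadjacent in $\mathcal H$. All centers of a team have the same input, so they compute the same keys. Each node downloads its own key from its center.

Node $u$ uses the value $\phi_u(v)$ from Lemma 3.2 if $uv\in E'_W$, and $0$ otherwise. The region lists all conflicts, and each conflict is bought by its endpoint of smaller ID.

**Tree-Merging Phase.** A heavy edge is *residual* if it has not been bought and belongs to no set $E_W$ from any phase. Both endpoints know whether this is the case.

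Run one breadth-first search in $H$ from the roots of all large regions of all phases, to depth $O(R\log n)$. This gives disjoint trees that cover all large regions.

Then merge these trees as in [10], for $\Theta(\log n)$ iterations. In each iteration, every tree looks for a residual edge leaving it. It uses Proposition 2.3, with value $1$ on residual edges and $0$ elsewhere. Every tree also flips a fair coin. A tails tree whose edge leads to a heads tree re-roots itself at that edge and attaches to the heads tree. At the end, each non-root node of the forest buys the edge to its parent.

### 4.2 Analysis

W.h.p., every heavy node belongs to a star, there are $O(n\log n/T)$ stars, and each node samples $O(T)$ edges. The first claim follows by a union bound, and the others from Lemma 2.1(1). The sampling phase then takes $O(T)$ rounds, and the total weight of all stars is $O(n\log n)$.

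W.h.p., all shifts are $O(R\log n)$. By Lemma 2.4(1), every region tree then has depth $O(R\log n)$.

We first bound the number of hidden edges.

**Lemma 4.1.** *W.h.p., every star whose closed neighborhood in $\mathcal H$ has weight at most $S$ is incident to $O(R^4\log n)$ hidden edges. Consequently, in every small region, $O(R^6\log n)$ hidden edges have an endpoint of level at least 2.*

*Proof.* Fix the stars. Consider a star $C$ and a family $\mathcal A$ of at most $R^2$ stars that contains $C$. For $u\in C$, let $h_u$ count the heavy edges from $u$ to stars outside $\mathcal A$. The members of $C$ sample none of these edges with probability at most $\exp(-\sum_u p_uh_u)$, where the sum is over members with heavy edges.

There are at most $n^{R^2+1}$ pairs $(C,\mathcal A)$. So w.h.p., every pair for which no such edge was sampled satisfies
$$\sum_u p_uh_u\le\mu_0,\qquad\text{where }\mu_0=(R^2+1+c)\ln n\le T/2 . \tag{2}$$

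Now let $\mathcal A$ be the closed neighborhood of $C$, and suppose its weight is at most $S$. It has fewer than $R^2$ stars, so no member of $C$ reached the limit of $R^2$ stars. All edges sampled by members of $C$ therefore end in $\mathcal A$, and (2) applies. Here $h_u$ is the number of hidden edges at $u$.

Since $d_u\le S+h_u$, we have $p_u\ge T/(S+h_u)$. Together with $p_uh_u\le T/2$, this gives $h_u\le S$. Hence $p_u\ge1/(2R^2)$, and (2) yields $\sum_u h_u\le2R^2\mu_0=O(R^4\log n)$.

For the last claim, a small region has fewer than $R^2$ stars, and it contains the closed neighborhood of each of its stars of level at least 2. ∎

The next two lemmas show that a small region takes care of all heavy edges at its core.

**Lemma 4.2.** *W.h.p., Steps 1 and 2 take $\tilde O(T)$ rounds. Afterwards, every heavy edge with an endpoint in the core of a small region $W$ has been bought or belongs to $E_W$.*

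*Proof.* Passing a maximum or minimum one hop in $\mathcal H$ takes three CONGEST rounds on $H$, and hence $O(R^2)$ gossip rounds. So the regions, trees, weights, levels and thresholds are computed in $\tilde O(R^3)$ rounds.

Only nodes whose level is a threshold make the calls prescribed by $\theta$. Such a node has at most $3S/R=3TR$ visible edges, because a visible edge changes the level by at most one. It has $O(R^4\log n)$ hidden edges by Lemma 4.1. Each edge is called with probability $1/R$. By Lemma 2.1(3), the node makes $O(T)$ calls w.h.p.

We claim that no visible edge $uv$ is marked by exactly one endpoint. Suppose first that a node of $W$ called along $uv$. If both endpoints are in $W$, they apply the same test. If one is outside $W$, the test fails and the edge is not marked. Suppose next that no node of $W$ called along $uv$. Then neither level equals $\theta(uv)$. The levels differ by at most one, so both are above $\theta(uv)$ or both are below it. This proves the claim.

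A node that marks an edge has level at least 2. By Lemma 4.1 there are $O(R^6\log n)$ conflicts, and listing them takes $\tilde O(R^7)$ rounds.

Finally, let $u$ be in the core and let $uv$ be heavy. Then $\ell(u)>\theta(uv)$. If a node of $W$ called along $uv$, it was $v$, and $\ell(v)=\theta(uv)$. So $u$ marks the edge under either rule. ∎

**Lemma 4.3.** *W.h.p., Steps 3 and 4 take $\tilde O(T)$ rounds, and afterwards every hidden edge of $E_W$ has been bought. Each node buys $\tilde O(R^8)$ edges in a region phase.*

*Proof.* Once $R^4$ edges of $M$ join two stars, these stars are in the same team, and no further edge between them is added. There are fewer than $R^4/2$ pairs of stars, so $|M|<R^8/2$. Step 3 therefore takes $\tilde O(R^9)$ rounds, and each node buys fewer than $R^8$ edges in it. Every edge of $E_W\setminus E'_W$ has a matched endpoint and is bought by its other endpoint.

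In Step 4, the subgraph of $\mathcal H$ induced by $W$ has $O(R^4)$ vertices and edges. The root collects them by repeatedly aggregating the least item not yet announced. This takes $\tilde O(R^5)$ rounds.

Consider a link from $C$ to $C'$, formed by disjoint edges $u_av_a$ for $1\le a\le R^4$. In one round, every $u_a$ calls its center and fetches a word. In the next, it calls $v_a$. In the third, $v_a$ calls its own center. A node that is itself the center skips the corresponding call. Thus a list of at most $S$ words moves between the two centers in $O(S/R^4)$ rounds.

All nodes compute from $M$ the same rooted spanning tree of links for each team. The lists of (node, star) pairs are gathered toward its root, and the complete list is sent back. This makes fewer than $2R^2$ transfers in the whole region. Performed one at a time, they take $O(R^2\cdot S/R^4)=O(T)$ rounds. All members of a star then download their keys simultaneously, in $\tilde O(T)$ rounds.

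Both endpoints of an edge of $E'_W$ hold keys of the same team. By Lemma 3.2, w.h.p. the conflicts are exactly the hidden edges of $E'_W$. Their endpoints have level at least 2, so Lemma 4.1 bounds their number by $O(R^6\log n)$. They are listed and bought in $\tilde O(R^7)$ rounds. Adding the purchases of Steps 2, 3 and 4 gives the last claim. ∎

It remains to deal with the residual edges.

**Lemma 4.4.** *W.h.p., the tree-merging phase takes $\tilde O(T+n/(TR))$ rounds. At its end, both endpoints of every residual edge lie in the same tree, and the diameters of the trees sum to $\tilde O(n/(TR))$.*

*Proof.* Apply Lemma 2.4(2) to $\mathcal H$ with $k=2R+1$. For every $x\ge0$,
$$\Pr[\delta\ge x+2k\mid\delta\ge x]=2^{-2k/R}\ge2^{-6}.$$
Summing over the possible winners shows that the ball of radius $k$ around a given star lies in one region with probability at least $2^{-6}$. W.h.p., this happens for every star in at least one phase.

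If that region is small, the star is in its core, and by Lemma 4.2 it has no residual edge. So all endpoints of residual edges lie in large regions, and the initial trees cover them.

Each phase has $O(n\log n/S)$ large regions. There are thus $\tilde O(n/S)$ initial trees, each of diameter $\tilde O(R)$. The sum of (diameter $+\,1$) over all trees is $\tilde O(nR/S)=\tilde O(n/(TR))$. Joining two trees by an edge does not increase this sum. This bounds both the final diameters and the time for each iteration. The initial search takes $\tilde O(R^3)$ rounds.

A tree with a residual edge leaving it attaches to another such tree with probability $1/4$. The expected number of such trees therefore shrinks by a factor of at least $4/3$ per iteration. After $\Theta(\log n)$ iterations, none remains w.h.p. ∎

We can now state the result of this section.

**Theorem 4.5.** *For every constant $0<\kappa\le1/2$, the algorithm runs in $\tilde O(n^\kappa+n^{1-79\kappa/78})$ rounds of GOSSIP-CONGEST. W.h.p. it outputs a spanning subgraph $G'$ of load $O(n^\kappa)$ such that, for all $u,v\in V$,*
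$$\operatorname{dist}_{G'}(u,v)\le5\operatorname{dist}_G(u,v)+\tilde O(n^{1-79\kappa/78}).$$

*Proof.* We have $TR=\Theta(n^{79\kappa/78})$, so the run time follows from Lemmas 4.2–4.4. Each node buys at most $T+\tilde O(R^8)=O(T)$ edges.

By Lemma 4.3, an edge that is not residual has been bought or is visible. The endpoints of a visible edge are joined in $H$ by at most four star edges and one sampled edge. So the endpoints of every non-residual edge are within distance 5 in $G'$.

Follow a shortest path of $G$ from $u$ to $v$. Whenever the current node lies in a tree of Lemma 4.4, move inside that tree to the last node of the path that it contains. In either case, the next edge of the path, if any, is not residual. Replace it by at most five edges of $G'$, and continue. Each tree is used at most once, so the moves inside trees have total length $\tilde O(n/(TR))$. ∎

## 5 Rumor Spreading in $O(D+n^{0.497})$ Rounds

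### 5.1 Algorithm

Compute $G'$ by Theorem 4.5 with $\kappa=78/157$. For this value, $1-79\kappa/78=\kappa$. Then run the following three phases.

**Spanner Phase.** Run the algorithm of Baswana and Sen [5] on $G'$. We recall it because we need a bound on the load.

Initially all nodes are active and form singleton clusters. There are ten iterations. In each of the first nine, every cluster survives independently with probability $n^{-1/10}$. In the tenth, none survives. A node of a non-surviving cluster that is adjacent to a surviving cluster selects one edge to it and joins it. Every other node of a non-surviving cluster selects one edge to each cluster adjacent to it at the start of the iteration, and becomes inactive.

Let $J$ be the graph of selected edges, each owned by the node that selected it. Let $\Delta=\Theta(n^{1/10}\log n)$ be an integer, with a sufficiently large constant.

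**Clustering Phase.** Each node independently draws an integer shift with
$$\Pr[\delta\ge x]=(\Delta/x)^{20}\qquad\text{for integers }x\ge\Delta,$$
and caps it at $r=\lceil\Delta n^{1/10}\rceil$. Cluster $J$ as in Section 2.3, with $\delta_0=\Delta$.

**Spreading Phase.** In odd rounds, each node calls its parent in its cluster tree. In even rounds, it calls along the next edge of $J$ that it owns, in cyclic order. In every call, an endpoint that knows the rumor sends it.

### 5.2 Analysis

**Lemma 5.1** (after [5]). *Distances in $J$ are at most 19 times those in $G'$. W.h.p., $J$ has load $\Delta$.*

*Proof.* Clusters always have radius at most 9 in $J$. Let $uv$ be an edge of $G'$, where $u$ becomes inactive no later than $v$. At that time $u$ selects an edge into the cluster of $v$, so $\operatorname{dist}_J(u,v)\le19$.

In each of the first nine iterations, a node adjacent to more than $\Delta/2$ clusters is adjacent to a surviving one w.h.p. In the tenth, at most $\Delta/2$ clusters remain w.h.p., by Lemma 2.1(1). So each node selects at most $9+\Delta/2\le\Delta$ edges. ∎

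From now on, fix $J$. Call a node *exposed* if it has a $J$-neighbor in another cluster of the clustering phase. Let $X_v=\rho(v)+\Delta$ if $v$ is exposed, and $X_v=0$ otherwise. By Lemma 2.4(1), $X_v\le r$.

**Lemma 5.2.** *Every node $v$ has $\mathbb E[X_v]\le41$. For every fixed shortest path of $J$ with $k$ nodes, w.h.p. the sum of $X_v$ over the path is $O(k+r^2\log n)$.*

*Proof.* First ignore the cap. Fix a node $u$ and all shifts except $\delta_u$, and take $x\ge\Delta+\operatorname{dist}_J(u,v)$ from Lemma 2.4(2). If $c(v)=u$ and $v$ is exposed, then $x\le\delta_u<x+2$ and $X_v\le x$. Conditioned also on $c(v)=u$, the expectation of $X_v$ is therefore at most
$$x\left(1-\Big(\frac{x}{x+2}\Big)^{20}\right)\le x\cdot\frac{40}{x+2}\le40 .$$
Averaging gives $\mathbb E[X_v]\le40$ without the cap. The cap changes some shift with probability at most $n(\Delta/r)^{20}\le1/n$. It thus adds at most $r/n\le1$ to the expectation.

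With the cap, $c(w)$ is determined by the shifts within distance $r-\Delta$ of $w$. So $X_v$ is determined by the shifts within distance $r$ of $v$. Split the nodes of the shortest path into $2r+1$ classes by their position modulo $2r+1$. Within a class, the balls of radius $r$ are disjoint, so the variables are independent. Apply Lemma 2.1(1) to each class, with $b=r$ and $x=\Theta(\log n)$, and add the bounds. ∎

**Theorem 1.1 (restated).** *Rumor spreading can be solved in GOSSIP-CONGEST, with $O(\log n)$-bit messages, in $O(D+n^{0.497})$ rounds w.h.p. More precisely, w.h.p. a rumor from $s$ reaches every node $v$ within $O(\operatorname{dist}_G(s,v))+\tilde O(n^{78/157})$ rounds.*

*Proof.* Computing $G'$ takes $\tilde O(n^{78/157})$ rounds. The spanner phase needs $O(1)$ CONGEST rounds on $G'$, and hence $O(n^{78/157})$ gossip rounds. The clustering phase takes $O(r\Delta)=\tilde O(n^{0.3})$ rounds.

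Fix a shortest path in $J$ for each pair of nodes, independently of the shifts. W.h.p., Lemma 5.2 holds for all these paths.

During the spreading phase, the rumor crosses an edge of a cluster tree, in either direction, within 2 rounds. It crosses any edge of $J$ within $2\Delta$ rounds. Split the path from $s$ to $v$ into maximal segments that lie in one cluster. For a segment from $a$ to $b$, the rumor gets from $a$ to $b$ along the cluster tree within $2(\rho(a)+\rho(b))$ rounds. It enters the next segment within $2\Delta$ more rounds.

Both endpoints of each edge between segments are exposed. The total time is therefore at most
$$4r+4\sum_{w\text{ on the path}}X_w=O(\operatorname{dist}_J(s,v))+\tilde O(n^{0.4}).$$
By Lemma 5.1 and Theorem 4.5,
$$\operatorname{dist}_J(s,v)\le95\operatorname{dist}_G(s,v)+\tilde O(n^{78/157}).$$
Since $78/157<0.4969$, the theorem follows. ∎

**Terminating Without Knowledge of $D$.** No step above uses $D$. To detect completion, each informed node records the neighbor that first informed it, and includes this ID in its later messages. These pointers form a spanning tree whose depth is at most the spreading time. Within $O(\Delta)$ rounds after the last node is informed, every node has heard from all its $J$-neighbors that they are informed. It then knows its children.

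Reserve every third round for calls along this tree. A node reports completion to its parent once all its $J$-neighbors are known to be informed and all its children have reported. When the source meets this condition, it sends a stop signal down the tree. The total remains $O(D+n^{0.497})$ rounds.

## 6 Applications

*Proof of Corollary 1.2.* Let every node start a rumor consisting of its ID. Each node takes part only in the spreading and termination test for the largest ID it has seen. The largest ID overall spreads as if it were alone, so its test succeeds within $O(D+n^{0.497})$ rounds.

If the test for some ID succeeds, then every node that adopted this ID has reported. The set of these nodes is closed under adjacency in the connected graph $J$, so it is all of $V$. The node with the largest ID never adopts another, so no other test succeeds. This gives a leader and a spanning tree of depth $O(D+n^{0.497})$. One aggregation and one broadcast on this tree compute the minimum, maximum or sum. ∎

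*Proof of Corollary 1.3.* Run the algorithm of Section 4 in CONGEST. Everything before the merging iterations takes $\tilde O(n^\kappa)$ gossip rounds, and hence $\tilde O(n^{1+\kappa})$ messages. In CONGEST, a parent can send to its children without being called, so the merging iterations use $\tilde O(n)$ messages.

Then flood the rumor over the $O(n^{1+\kappa})$ edges of $G'$. The round bound follows from Theorem 4.5, since $\kappa\le1-79\kappa/78$ for $\kappa\le78/157$. ∎

## 7 Conclusion

Gossip with $O(\log n)$-bit messages can spread a rumor in $O(D+n^{0.497})$ rounds, so the lower bound conjectured in [10] does not hold. The improvement cannot extend to minimum spanning trees, which need $\tilde\Omega(\sqrt n)$ rounds on some graphs of logarithmic diameter even in CONGEST [9].

The main open question is the least exponent $\gamma$ for which $O(D+n^{\gamma+o(1)})$ rounds suffice. In our algorithm, this exponent is set by the saving of $1/39$ in Lemma 3.1, so a better splitting of matrices is the natural next step.
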